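# The Exact Width of Invertible Lifts of Coverings, and a Sharp Borsuk–Ulam Theorem for Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many coordinates must a network discard in order to represent a covering map invertibly? In the worst case, the number is governed by one prime. Puthawala, Lassas, Dokmanić, Pankka and de Hoop write every local diffeomorphism between closed $n$-manifolds as an embedding followed by a projection that discards $2n+1$ coordinates, and $n+1$ are classically known to suffice. We find the optimal number for every monodromy group $G$ and every $n\ge3$. If $|G|$ is odd with least prime divisor $p$, it is $2+\lceil (n-2)/(p-1)\rceil$. If $|G|$ is even, it is $n$ or $n+1$, and the cohomology of $G$ decides which. The lower bound comes from a sharp Borsuk–Ulam theorem: for $k\ge2$, a sphere $S^n$ with a smooth free $\mathbb Z/p$-action has a map to $\mathbb R^k$ that is injective on every orbit if and only if $n\le(p-1)(k-2)+1$. This lowers the connectivity hypothesis in the 1974 theorem of Cohen and Connett by $p-2$, to its optimal value. We also compute the exact width for spherical starting spaces and for the orientation spaces of symmetric molecules.

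## 1 Introduction

A covering map identifies points, so a network that represents it invertibly has to record somewhere which sheet a point came from. The extension-projection networks of [18] keep this record in additional coordinates, which a fixed projection then removes. A discrete label will not do, because the sheets are permuted as one travels around the base. The number of additional coordinates is therefore a topological quantity.

We determine how far this number can be reduced. The problem contains a classical one. When the covering is the quotient by a free action, the additional coordinates must separate the points of every orbit, and the obstructions to doing so are theorems of Borsuk–Ulam type. The known theorem of this type turns out to be too weak to give the right answer, so we prove the optimal one.

### 1.1 Network Description

Let $\mathcal M_1\subset\mathbb R^{m_1}$ and $\mathcal M_2\subset\mathbb R^{m_2}$ be closed, connected, smooth $n$-manifolds. Let $g:\mathcal M_1\to\mathcal M_2$ be a local diffeomorphism, and hence a covering, with $d\ge2$ sheets. Following [18], we consider networks
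$$f=T\circ\mathrm{pr}\circ E,\tag{1}$$
where $E:\mathcal M_1\to\mathbb R^{m_2}\times\mathbb R^k$ is continuous and injective, $\mathrm{pr}$ deletes the last $k$ coordinates, and $T$ is a homeomorphism of $\mathbb R^{m_2}$. We call the deleted coordinates *hidden*. Our lower bounds do not depend on how $E$ and $T$ are parameterized. The letter $p$ always denotes a prime, and $C_p=\mathbb Z/p$.

### 1.2 Comparison to Prior Work

#### 1.2.1 Lifting Coverings to Embeddings

Theorems 2 and 3 of [18] use $2n+1$ hidden coordinates. Hansen [11] had shown that $n+1$ suffice, and the Borsuk–Ulam theorem shows that $S^n\to\mathbb RP^n$ needs that many. Duvall and Husch [6] and Petersen [17] studied the problem further.

Melikhov [15, Theorem 1] shows that for $2k\ge n+3$, a lift exists exactly when the space of ordered pairs of distinct points in a common fibre has an equivariant map to $S^{k-1}$. For monodromy of odd order this condition always holds, so $\lceil(n+3)/2\rceil$ coordinates suffice. In particular, he answers a question of Petersen about three-dimensional lens spaces. To our knowledge, this was the best general upper bound for groups of odd order. Our results cover the range below it, where pairs of sheets no longer decide the matter.

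#### 1.2.2 Coincidences on Orbits

Cohen and Connett [4], and Cohen and Lusk [5], proved the following. If a connected free $C_p$-space $X$ satisfies
$$H^i(X;\mathbb F_p)=0\quad\text{for }1\le i\le(p-1)(k-1),\tag{2}$$
then every map $X\to\mathbb R^k$ identifies two points of some orbit. Karasev and Volovikov [13] and Blagojević, Lück and Ziegler [2] extended this in several directions, keeping the same threshold for $C_p$.

Their methods compare the genus or the Fadell–Husseini index of $X$ with that of the configuration space of $p$ points in $\mathbb R^k$. The index of that space is exactly $H^{>(p-1)(k-1)}(C_p;\mathbb F_p)$ [2, Theorem 6.1]. Such a comparison therefore cannot weaken (2).

#### 1.2.3 Cubes of Configuration Spaces

Our construction adapts the Goodwillie–Weiss tower [10] to a finite set with a group action. The connectivity estimate it needs is a known consequence of the higher Blakers–Massey theorem [9, 16]. Arone and Krushkal [1] use the three-point stage of this calculus to obstruct embeddings of complexes. What we add is that the stages below $p$ have fixed points, that stage $p$ is obstructed on highly connected spaces, and that for odd $p$ its top-dimensional obstruction vanishes on closed manifolds.

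### 1.3 Our Contribution

Theorem 1 replaces $(p-1)(k-1)$ in (2) by $(p-1)(k-2)+1$. Theorem 2 is a matching construction, valid for every finite permutation group. Theorem 3 gives the exact worst-case number of hidden coordinates for each monodromy group in each dimension $n\ge3$. Lemma 1 shows that a network with too few hidden coordinates and error $\epsilon$ has inverse Lipschitz constants whose product is at least of order $1/\epsilon$. All proofs are collected in Appendix B.

## 2 Theoretical development

Appendix A fixes the terminology and states the classical results that we use.

### 2.1 Hidden width and inverse stability

**Definition 1 (Hidden Width).** The *hidden width* $\kappa(g)$ is the least $k$ for which some continuous $\phi:\mathcal M_1\to\mathbb R^k$ is injective on every fibre of $g$.

Recovering all preimages of a point from (1) requires inverting $E$ and $T$ globally. The hidden width is the threshold at which this can be done stably. Let $\delta>0$ be the least distance between two distinct points in a common fibre of $g$.

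**Lemma 1 (Width and Stability).**

1. *If $k\ge\kappa(g)$, then $g=\mathrm{pr}\circ h$ for a smooth embedding $h:\mathcal M_1\to\mathcal M_2\times\mathbb R^k$. The maps $E$ in some $C^1$-neighbourhood of $h$ are uniformly bilipschitz.*
2. *If $k<\kappa(g)$ and a network (1) satisfies $\sup\|f-g\|\le\epsilon$ with $\epsilon>0$, then*
$$\operatorname{Lip}(E^{-1})\operatorname{Lip}(T^{-1})\ge\frac{\delta}{2\epsilon}.$$

See Appendix B.2 for the proof.

### 2.2 Coincidences on orbits

The following is our main lower bound.

**Theorem 1 (Orbit Coincidence).** *Let $k\ge2$, and let $X$ be a connected free $C_p$-CW complex with*
$$H^i(X;\mathbb F_p)=0\quad\text{for }1\le i\le(p-1)(k-2)+1.$$
*For every continuous $\phi:X\to\mathbb R^k$, there are $x\in X$ and $\gamma\in C_p\setminus\{1\}$ with $\phi(\gamma x)=\phi(x)$.*

For $p=2$ this is the Borsuk–Ulam theorem. For $k=2$ it follows from the torsion-freeness of braid groups. The new cases are $p,k\ge3$. The proof, in Appendix B.3, considers loops in $\mathbb R^k$ that avoid the image of an orbit.

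To state the converse, let $F(D)$ be the space of injections of a finite set $D$ into $\mathbb R^k$.

**Theorem 2 (Separation of Sheets).** *Let $k\ge2$, and let $G\le\operatorname{Sym}(D)$ be a group whose order has no prime divisor smaller than $p$. Every free $G$-CW complex $P$ with*
$$\dim P\le(p-1)(k-2)+1$$
*has a $G$-map to $F(D)$.*

Neither $|D|$ nor $|G|$ enters the bound. The construction in Appendix B.4 first separates all pairs of sheets, then all triples, and so on. A set of fewer than $p$ sheets cannot be permuted nontrivially by its stabilizer, so the first obstruction involves $p$ sheets at once.

**Corollary 1 (Sharp Borsuk–Ulam Theorem).** *Let $G\ne1$ be a finite group, $p$ the least prime dividing $|G|$, and $k\ge2$. An $n$-dimensional, $(n-1)$-connected free $G$-CW complex has a map to $\mathbb R^k$ that is injective on every orbit if and only if $n\le(p-1)(k-2)+1$.*

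This is proved in Appendix B.5. Such complexes exist for every $n$, for example the join of $n+1$ copies of $G$. Hence neither theorem can be improved.

### 2.3 Coverings of closed manifolds

Let $G\le\operatorname{Sym}(D)$ be the monodromy group of $g$, and let $P\to\mathcal M_2$ be the associated connected principal $G$-covering. For $S\subset D$, let $G_S$ be the setwise stabilizer and put $\mathcal N_S=P/G_S$. When $|S|=2$, let $w_S\in H^1(G_S;\mathbb F_2)$ be the homomorphism that records whether the two elements are exchanged. We use the same symbol for its pullback to $\mathcal N_S$.

**Lemma 2 (Pairs of Sheets).** *Let $n\ge3$. Then $\kappa(g)\le n+1$. Moreover, $\kappa(g)\le n$ if and only if $w_S^n=0$ in $H^n(\mathcal N_S;\mathbb F_2)$ for every two-element set $S\subset D$.*

This is a form of the known double point criterion [11, 15]. We include a short proof in Appendix B.6.

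For a nontrivial transitive permutation group $G\le\operatorname{Sym}(D)$, let $\kappa(n,G)$ be the maximum of $\kappa(g)$ over all coverings of closed connected $n$-manifolds with monodromy group $G$.

**Theorem 3 (Exact Hidden Width).** *Let $n\ge3$, and let $p$ be the least prime dividing $|G|$.*

1. *If $p$ is odd, then*
$$\kappa(n,G)=2+\left\lceil\frac{n-2}{p-1}\right\rceil.$$
2. *If $p=2$, then $\kappa(n,G)=n+1$ when the corestriction $\operatorname{cor}_{G_S}^G(w_S^n)\in H^n(G;\mathbb F_2)$ is nonzero for some two-element set $S\subset D$. Otherwise $\kappa(n,G)=n$.*

The proof occupies Appendix B.7. Part 1 has $n-2$ where Theorem 2 would give $n-1$. The extra dimension comes from Poincaré duality.

**Example 1 (Three Sheets).** For cyclic three-sheeted coverings, $\kappa(n,C_3)=1+\lceil n/2\rceil$. For $G=\operatorname{Sym}(3)$, the stabilizer of a pair is $C_2$. By the double coset formula, $\operatorname{cor}(w_S^n)$ restricts to $w_S^n\ne0$, so $\kappa(n,G)=n+1$. The number of sheets alone therefore does not determine the width.

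## 3 Applications and Implications

The three corollaries of this section are proved in Appendix B.8.

### 3.1 Group Invariant Networks

In [18, Section 3.1], networks (1) are used to recover the orbits of an unknown finite symmetry. For a free action, the number of points in one orbit is enough information to choose the width.

**Corollary 2 (Symmetries of Odd Order).** *Let a group of odd order $d>1$ act freely and smoothly on a closed connected $n$-manifold, $n\ge3$. Let $p$ be the least prime dividing $d$. The quotient map has hidden width at most $2+\lceil(n-2)/(p-1)\rceil$, and every group of order $d$ has an action attaining this bound. In particular, three hidden coordinates suffice whenever $p\ge n-1$.*

### 3.2 Choice of Starting Space

When the starting space is a sphere, we obtain the width of every individual map.

**Corollary 3 (Spherical Starting Spaces).** *Let $n\ge2$, and let $g:S^n\to\mathcal M_2$ be a local diffeomorphism with $d\ge2$ sheets. If $p$ is the least prime dividing $d$, then*
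$$\kappa(g)=2+\left\lceil\frac{n-1}{p-1}\right\rceil.$$

Condition (2) gives the lower bound $1+\lceil n/(p-1)\rceil$. This is one coordinate too small unless $p-1$ divides $n-1$. The table compares the bounds for some lens spaces.

| Target | Width used in [18] | Upper bound from [15] | Lower bound from [4, 5] | Exact width |
|---|---|---|---|---|
| $S^7/C_5$ | 15 | 5 | 3 | **4** |
| $S^{11}/C_{11}$ | 23 | 7 | 3 | **3** |
| $S^{99}/C_{11}$ | 199 | 51 | 11 | **12** |

### 3.3 Cryogenic Electron Microscopy

A molecule with a finite rotational symmetry group $G$ has orientation space $\mathrm{SO}(3)/G$, as discussed in [18, Section 3.3]. The general theorem of [18] assigns it seven hidden coordinates. The true number depends on how rotations are encoded.

**Corollary 4 (Orientation Spaces).** *For every nontrivial finite subgroup $G\subset\mathrm{SO}(3)$, the covering $\mathrm{SO}(3)\to\mathrm{SO}(3)/G$ has hidden width $3$. The covering $S^3\to\mathrm{SO}(3)/G$ by unit quaternions has hidden width $4$.*

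## 4 Conclusion

We determined the optimal number of hidden coordinates for every monodromy group in every dimension $n\ge3$. For groups of odd order it depends only on $n$ and the least prime divisor of the order. The same argument gives the optimal form of the Cohen–Connett theorem.

Our construction proves existence and gives no estimate for the bilipschitz constant of the lift. It also leaves out $n=2$. We do not decide whether two hidden coordinates suffice for all coverings of closed orientable surfaces, a question discussed in [8, 14].

## Appendix A. Definition of Terms

The *monodromy group* of $g$ is the image $G$ of $\pi_1(\mathcal M_2)$ in the permutations of a fibre $D$. The kernel defines a connected principal $G$-covering $P\to\mathcal M_2$, and $\mathcal M_1\cong(P\times D)/G$. Lifting a triangulation makes $P$ a free $G$-CW complex of dimension $n$.

Permutations act on $F(D)$ by $(\gamma z)_{\gamma i}=z_i$. The rule $z(u)_i=\phi[u,i]$ gives the equivalence
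$$\kappa(g)\le k\iff\text{there is a $G$-map }z:P\to F(D).\tag{3}$$

For $c\ge0$, a space is *$c$-connected* if it is nonempty and $\pi_i$ vanishes for $i\le c$. A map is $c$-connected if all its homotopy fibres are $(c-1)$-connected. A cube of spaces is *$c$-cartesian* if the map from its initial space to the homotopy limit of the others is $c$-connected. It is *strongly cocartesian* if all its square faces are homotopy pushouts. We write $EG\to BG$ for the universal $G$-bundle and $\Omega$ for based loops.

Besides spectral sequences, transfer and Poincaré duality, we use the following results.

**(F1)** [7] Forgetting points of a configuration is a fibre bundle. Braid groups are torsion-free, and pure braid groups are iterated extensions of free groups.

**(F2)** [3] If $U$ is homotopy equivalent to a wedge of $(r+1)$-spheres, $r\ge1$, then $H_*(\Omega U;\mathbb F_p)$ is the tensor algebra on $H_r(\Omega U;\mathbb F_p)\cong H_{r+1}(U;\mathbb F_p)$.

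**(F3)** [12, Section 4.L] Let $C=C_p$ and $K=K(\mathbb F_p,r)$ with $r\ge1$. Let $C$ permute the factors of $K^C$ cyclically. Steenrod's external power is a class
$$\lambda\in H^{pr}(EC\times_CK^C,\ BC\times\{*\};\mathbb F_p)$$
with the following property. If a based map $j:S^r\to K$ represents a generator $\iota$, then the pullback of $\lambda$ to $BC\times S^r$ along $(j,\dots,j)$ is $\omega\times\iota$, where $0\ne\omega\in H^{(p-1)r}(BC;\mathbb F_p)$. This is the fact that makes the zeroth Steenrod operation the identity.

**(F4)** [9, Theorem 2.3 and Proposition 1.18] A strongly cocartesian $q$-cube whose initial maps are $c$-connected is $(1+q(c-1))$-cartesian. A map of $q$-cubes is a $c$-cartesian $(q+1)$-cube if the cube of homotopy fibres over each point of the initial space of the target is $c$-cartesian.

**(F5)** [19, Part III] A bundle over a CW complex with $(n-2)$-connected fibre $\Phi$, $n\ge3$, has a natural primary obstruction in degree $n$, with local coefficients $\pi_{n-1}\Phi$. Over an $n$-dimensional base, this class vanishes exactly when there is a section. For the sphere bundle of a rank $n$ vector bundle, its reduction modulo 2 is the top Stiefel–Whitney class.

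**(F6)** [20] Every mod 2 homology class is the image of the fundamental class of a closed smooth manifold.

## Appendix B. Proofs

### B.1 Helper Lemma

We use a concrete model for the cube of configuration spaces. For a nonempty finite set $S$, let $Y(S)$ be the space of tuples of continuous maps
$$y_i:\{t\in[0,1]^S:t_i=1\}\to\mathbb R^k,\qquad i\in S,$$
such that
$$y_i(t)\ne y_j(t)\quad\text{whenever }i\ne j\text{ and }t_i=t_j=1.$$
One can think of $t_i$ as a switch for the $i$-th point. Only points that are fully switched on must be distinct.

Define $Y^\partial(S)$ in the same way, using only those $t$ that have a zero coordinate. Both spaces carry the uniform topology, and bijections of sets act on them by relabelling.

For nonempty $A\subset S$, setting the coordinates outside $A$ to zero defines a restriction $Y(S)\to Y(A)$. A point of $Y^\partial(S)$ is the same as a compatible family of points of $Y(A)$, for $\emptyset\ne A\subsetneq S$.

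**Lemma 3 (Adding a Point).** *For $k\ge3$, the restriction $R_S:Y(S)\to Y^\partial(S)$ is a Serre fibration, and each of its fibres is $(|S|-1)(k-2)$-connected.*

*Proof.* For $A\subset S$, let $Q_A$ be the face of $[0,1]^S$ on which $t_i=1$ for all $i\in A$. A point of $Y(S)$ is a compatible family of maps $Q_A\to F(A)$.

To lift a homotopy parameterized by a disc $\Delta$, construct maps $\Delta\times[0,1]\times Q_A\to F(A)$ in order of decreasing $|A|$. At each step the map is already prescribed on
$$(\Delta\times\{0\}\times Q_A)\cup(\Delta\times[0,1]\times\partial Q_A).$$
Indeed, the faces $t_j=0$ are prescribed by the given homotopy, and the faces $t_j=1$ by earlier steps. This subset is a retract of $\Delta\times[0,1]\times Q_A$, so the map extends. Hence $R_S$ is a Serre fibration.

If $|S|=1$, then $R_S$ is the map from $\mathbb R^k$ to a point. Let $|S|=m\ge2$. Contracting the cube linearly to $(1,\dots,1)$ shows that the inclusion $F(S)\to Y(S)$ of constant tuples is a homotopy equivalence. After the substitution $t\mapsto1-t$, the space $Y^\partial(S)$ is the standard model of $\operatorname{holim}_{A\subsetneq S}F(A)$. It remains to show that the cube $A\mapsto F(A)$ is $(1+(m-1)(k-2))$-cartesian.

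Write $S=S'\sqcup\{s\}$, and regard the cube as the map of $(m-1)$-cubes $F(A\cup\{s\})\to F(A)$, for $A\subset S'$. By (F1), its cube of homotopy fibres over $z\in F(S')$ is
$$A\longmapsto\mathbb R^k\setminus z(A).$$
Each square face consists of two open sets, their intersection and their union, so this cube is strongly cocartesian. Each initial map fills in one puncture and is $(k-1)$-connected. The two parts of (F4) now give the claim. ∎

### B.2 Proof of Lemma 1

(1) The pairs of distinct points in a common fibre form a compact set. Injectivity on fibres therefore survives small uniform perturbations, and we may take $\phi$ smooth. Then $h=(g,\phi)$ is an injective immersion of a compact manifold, so $\|h(x)-h(x')\|\ge c\|x-x'\|$ for some $c>0$. Geodesic and Euclidean distances on $\mathcal M_1$ are comparable. Hence $E-h$ is $c/2$-Lipschitz whenever it is small enough in $C^1$, which gives uniform bilipschitz bounds for $E$.

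(2) Write $E=(E',\phi)$. Since $k<\kappa(g)$, there are $x\ne x'$ with $g(x)=g(x')$ and $\phi(x)=\phi(x')$. Then $\|f(x)-f(x')\|\le2\epsilon$. Since $E'=T^{-1}\circ f$,
$$\delta\le\operatorname{Lip}(E^{-1})\,\|E'(x)-E'(x')\|\le2\epsilon\operatorname{Lip}(E^{-1})\operatorname{Lip}(T^{-1}).\qquad∎$$

### B.3 Proof of Theorem 1

Write $C=C_p$, and take all coefficients in $\mathbb F_p$. Suppose that $\phi$ is injective on every orbit.

First let $k=2$. The images of the orbits define a homomorphism from $\pi_1(X/C)$ to the braid group on $p$ strands. Its permutation image is $C$, and it sends $\pi_1X$ into the pure braid group. By (F1), a nontrivial subgroup of the pure braid group maps onto a nontrivial free group, and hence onto $\mathbb Z/p$. Since $H^1(X)=0$, the image of $\pi_1X$ is trivial. Thus $C$ embeds in the braid group, contradicting (F1).

Now let $r=k-2\ge1$, so that
$$H^i(X)=0\quad\text{for }1\le i\le(p-1)r+1.\tag{4}$$
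We construct a map $\sigma$ from the unit sphere surrounding all the orbits. We then show that the map it induces on the cohomology of quotients is both zero and nonzero in degree $pr$.

**Step 1: loops avoiding an orbit.** After composing $\phi$ with a homeomorphism of $\mathbb R^k$ onto the open unit ball, we may assume $\|\phi\|<1$. Base all loops at a fixed point of the unit sphere $S^{r+1}\subset\mathbb R^k$. Put
$$U_x=\mathbb R^k\setminus\phi(Cx),\qquad Z=\{(x,\ell):x\in X,\ \ell\in\Omega U_x\}.$$
Let $Z_0\subset Z$ be the copy of $X$ formed by the constant loops.

Small motions of the punctures extend to homeomorphisms supported in the unit ball. Thus $(Z,Z_0)\to X$ is a bundle of pairs with fibre $(\Omega U_x,*)$. It is pulled back from the ordered configuration space of the ball, which is simply connected because $k\ge3$. Hence $\pi_1X$ acts trivially on the homology of the fibre.

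Since $U_{\gamma x}=U_x$, the group $C$ acts freely on $Z$ by $\gamma(x,\ell)=(\gamma x,\ell)$. Let $\eta:S^r\to\Omega S^{r+1}$ be the adjoint of the identity of $S^{r+1}$. The unit sphere lies in every $U_x$, so
$$\sigma:(X\times S^r,X\times\{*\})\to(Z,Z_0),\qquad\sigma(x,s)=(x,\eta(s)),$$
is an equivariant map, where $C$ acts trivially on $S^r$. On quotients it induces
$$\bar\sigma^*:H^{pr}(Z/C,Z_0/C)\to H^{pr}(X/C\times S^r,\ X/C\times\{*\}).$$

**Step 2: $H^i(Z,Z_0)$ is a free $\mathbb F_p[C]$-module for $i\le pr$.** The space $U_x$ is homotopy equivalent to a wedge of $p$ spheres of dimension $r+1$. For $\alpha\in C$, let $v_\alpha(x)\in H_r(\Omega U_x)$ correspond to a small positively oriented sphere around $\phi(\alpha x)$. By (F2), the words
$$v_{\alpha_1}(x)\cdots v_{\alpha_j}(x),\qquad j\ge1,$$
form a basis of $\widetilde H_*(\Omega U_x)$. A word of length $j$ has degree $jr$.

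Consider the Serre spectral sequence
$$H_a(X)\otimes\widetilde H_b(\Omega U_x)\Longrightarrow H_{a+b}(Z,Z_0).$$
By (4), a nonzero term with $a>0$ has $a\ge(p-1)r+2$ and $b\ge r$. Its total degree is therefore at least $pr+2$. It follows that inclusion of a fibre induces an isomorphism
$$\widetilde H_i(\Omega U_x)\cong H_i(Z,Z_0)\qquad\text{for }i\le pr.$$

The image of a word in $H_*(Z,Z_0)$ is locally constant in $x$, and so is independent of $x$. An element $\gamma\in C$ carries the fibre over $x$ identically onto the fibre over $\gamma x$. It preserves loop products and sends $v_\alpha(x)$ to $v_{\alpha\gamma^{-1}}(\gamma x)$. It therefore acts on the basis by
$$(\alpha_1,\dots,\alpha_j)\longmapsto(\alpha_1\gamma^{-1},\dots,\alpha_j\gamma^{-1}).$$
This is a free action on a finite basis. Thus $H_i(Z,Z_0)$ and its dual are free modules, possibly zero, for $i\le pr$.

**Step 3: $\bar\sigma^*=0$.** Let $q:Z\to Z/C$ be the quotient covering. In the spectral sequence
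$$H^a(C;H^b(Z,Z_0))\Longrightarrow H^{a+b}(Z/C,Z_0/C),$$
Step 2 shows that all terms with $a>0$ and $b\le pr$ vanish. Hence $q^*$ is injective in degree $pr$.

Let $\xi\in H^{pr}(Z/C,Z_0/C)$. Every invariant element of a free module is a sum of translates, so for some $\zeta\in H^{pr}(Z,Z_0)$,
$$q^*\xi=\sum_{\gamma\in C}\gamma^*\zeta=q^*\operatorname{tr}\zeta.$$
Here $\operatorname{tr}$ is the transfer. Injectivity gives $\xi=\operatorname{tr}\zeta$, and naturality gives $\bar\sigma^*\xi=\operatorname{tr}(\sigma^*\zeta)$. But (4) implies
$$\sigma^*\zeta\in H^{pr}(X\times S^r,X\times\{*\})\cong H^{(p-1)r}(X)=0.$$

**Step 4: $\bar\sigma^*\ne0$.** For $z$ in the open unit ball, define $\rho_z:\mathbb R^k\setminus\{z\}\to S^{r+1}$ by sending $v$ to the point where the ray from $z$ through $v$ meets the unit sphere. This is jointly continuous in $z$ and $v$. Every $\rho_z$ fixes the unit sphere pointwise.

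Since $\eta$ is an isomorphism on $H^r$, there is a based map $a:\Omega S^{r+1}\to K=K(\mathbb F_p,r)$ such that $j=a\circ\eta$ represents a generator $\iota$. Choose a $C$-map $e:X\to EC$, and define
$$\Psi:Z\to EC\times K^C,\qquad\Psi(x,\ell)=\Big(e(x),\ \big(a(\rho_{\phi(\alpha x)}\circ\ell)\big)_{\alpha\in C}\Big).$$
This map is equivariant and sends $Z_0$ into $EC\times\{*\}$. The loops $\eta(s)$ lie in the unit sphere, so
$$\Psi\sigma(x,s)=\big(e(x),(j(s),\dots,j(s))\big).$$
Using bars for maps of quotients, (F3) gives
$$\bar\sigma^*\bar\Psi^*\lambda=\bar e^*\omega\times\iota,\qquad0\ne\omega\in H^{(p-1)r}(BC).$$
By (4), no differential in the spectral sequence of $X\to X/C$ can hit the bottom row in degree $(p-1)r$. Thus $\bar e^*\omega\ne0$, and so $\bar\sigma^*\ne0$. This contradicts Step 3. ∎

### B.4 Proof of Theorem 2

If $k=2$, then $\dim P\le1$ and $F(D)$ is path connected. A $G$-map can be defined on one cell in each orbit and extended by translation. Assume from now on that $k\ge3$.

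An *$m$-system* is a family of continuous maps
$$y^S:P\to Y(S),\qquad S\subset D,\quad1\le|S|\le m,$$
that is compatible with restriction to subsets and satisfies $y^{\gamma S}(\gamma u)=\gamma y^S(u)$ for all $\gamma\in G$. A $|D|$-system gives the required map $P\to F(D)$, by evaluating $y^D$ at $t=(1,\dots,1)$.

Suppose that an $(m-1)$-system is given, starting with the empty $0$-system. For $|S|=m$, its members indexed by proper subsets of $S$ assemble into a $G_S$-map
$$\partial y^S:P\to Y^\partial(S).$$
To extend the system, it suffices to solve the following problem for one $S$ in each $G$-orbit of $m$-element sets:
$$\text{find a $G_S$-map }y^S:P\to Y(S)\text{ with }R_S\circ y^S=\partial y^S.\tag{5}$$
Indeed, $y^{\gamma S}(u)=\gamma y^S(\gamma^{-1}u)$ is then well defined and has the correct restrictions.

**Stages $m<p$.** We keep all maps constant in $u$. The image of $G_S$ in $\operatorname{Sym}(S)$ has order dividing both $m!$ and $|G|$, so it is trivial. Hence $G_S$ acts trivially on $Y(S)$. By induction $\partial y^S$ is constant, and by Lemma 3 the fibre over its value is nonempty. Any point of that fibre is a constant solution of (5).

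**Stages $m\ge p$.** By Lemma 3, the fibres of $R_S$ have connectivity at least
$$(m-1)(k-2)\ge(p-1)(k-2)\ge\dim P-1.$$
The complex $P$ is a free $G_S$-CW complex. We lift over one cell in each orbit, in order of increasing dimension, and translate. The obstruction on a $j$-cell lies in $\pi_{j-1}$ of a fibre, and this group vanishes. Thus (5) is solvable at every stage. ∎

We will reuse two features of this proof. The stages $m<p$ have constant solutions regardless of $\dim P$. Also, stage $m$ is solvable whenever
$$(m-1)(k-2)\ge\dim P-1.\tag{6}$$

### B.5 Proof of Corollary 1

Call the complex $X$. If $n\le(p-1)(k-2)+1$, apply Theorem 2 to the left regular action on $D=G$. For the resulting map $z:X\to F(G)$, put $\phi(x)=z(x)_1$. The values $\phi(\gamma x)=z(x)_{\gamma^{-1}}$ are distinct.

Otherwise $n-1\ge(p-1)(k-2)+1$, and Theorem 1 applies to a subgroup of order $p$. ∎

### B.6 Proof of Lemma 2

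Theorem 2 with $p=2$ applies to every group. With (3), it gives $\kappa(g)\le n+1$.

Now take $k=n$. For $S=\{i,j\}$, let $G_S$ act antipodally on $S^{n-1}$ through $w_S$. A $G$-map $z:P\to F(D)$ gives $G_S$-maps
$$v_S=\frac{z_i-z_j}{\|z_i-z_j\|}:P\to S^{n-1}.$$

Conversely, suppose that $G_S$-maps $v_S:P\to S^{n-1}$ exist for all pairs. Start with the zero $1$-system. The formulas
$$y_i(t)=t_jv_S(u),\qquad y_j(t)=-t_iv_S(u)$$
solve (5) for $m=2$. For $m\ge3$, condition (6) holds because $2(n-2)\ge n-1$. Thus $\kappa(g)\le n$ exactly when all the maps $v_S$ exist.

A map $v_S$ is a section of the sphere bundle of $n$ copies of the line bundle on $\mathcal N_S$ defined by $w_S$. Its obstruction $o$ is pulled back from $BC_2$, so $2o=0$. By (F5), the reduction of $o$ modulo 2 is $w_S^n$.

By Poincaré duality, the group containing $o$ is $\mathbb Z$ or $\mathbb Z/2$. In the first case $o=0$. In the second case, reduction modulo 2 is an isomorphism. In both cases $o=0$ if and only if $w_S^n=0$. ∎

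### B.7 Proof of Theorem 3

Put $k_0=2+\lceil(n-2)/(p-1)\rceil\ge3$. Note that $k_0=n$ when $p=2$.

**Step 1: $\kappa(n,G)\ge k_0$ for every $G$.** Let $k=k_0-1$ and $N=(p-1)(k-2)+2$. Then $2\le N\le n-1$. The sphere $S^{N+1}$ has a free linear $C_p$-action, since $N+1$ is odd when $p$ is odd. Let $L$ be the quotient, and let $L'$ be the $N$-skeleton of a triangulation of $L$.

Choose generators $\gamma_1,\dots,\gamma_s$ of $G$. Form $\mathcal M_2$ as the connected sum of $L\times(S^1)^{n-N-1}$ with $s$ copies of $S^1\times S^{n-1}$. Since $N<n$, the sums can be taken away from $L'\times\{*\}$. The fundamental group is
$$\pi_1\mathcal M_2=(C_p\times\mathbb Z^{n-N-1})*\underbrace{\mathbb Z*\dots*\mathbb Z}_{s}.$$
Map it onto $G$ by sending a generator of $C_p$ to an element $\gamma$ of order $p$, killing $\mathbb Z^{n-N-1}$, and sending the free generators to the $\gamma_i$. The action on $D$ defines a connected covering $g$ with monodromy group $G$.

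The permutation $\gamma$ has an orbit of length $p$. The corresponding component $X$ of $g^{-1}(L'\times\{*\})$ is the universal covering of $L'$. This is the $N$-skeleton of $S^{N+1}$, so it is $(N-1)$-connected. Its $C_p$-orbits lie in fibres of $g$. Theorem 1 applied to $X$ gives $\kappa(g)>k$.

**Step 2: $\kappa(n,G)\le k_0$ for odd $p$.** Let $g$ be any covering with monodromy group $G$, and put $k=k_0$. Then $n\le(p-1)(k-2)+2$. If the inequality is strict, Theorem 2 applies. We may therefore assume
$$n=(p-1)(k-2)+2,$$
so that $n$ is even and at least 4.

Run the construction of Appendix B.4, choosing constant solutions for $m<p$. Every stage $m>p$ satisfies (6), because
$$(m-1)(k-2)\ge p(k-2)=(n-2)+(k-2)\ge n-1.$$
Only stage $p$ remains.

Fix $S$ with $|S|=p$. The image $H$ of $G_S$ in $\operatorname{Sym}(S)$ has order dividing both $p!$ and $|G|$. It is therefore trivial or cyclic of order $p$. In the trivial case, (5) again has a constant solution.

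Suppose $H\cong C_p$. The constant value of $\partial y^S$ is fixed by $H$. The fibre $\Phi$ of $R_S$ over it is thus an $H$-space, and it is $(n-2)$-connected by Lemma 3. A solution of (5) is a section of
$$P\times_{G_S}\Phi\to\mathcal N_S.$$
This bundle is the pullback of $EH\times_H\Phi\to BH$ along a map $c:\mathcal N_S\to BH$. Since $P$ is connected, $c$ is surjective on fundamental groups. By (F5), it suffices to prove that $c^*o=0$, where
$$o\in H^n(BH;\Pi),\qquad\Pi=\pi_{n-1}\Phi,$$
is the primary obstruction.

If $\mathcal N_S$ is orientable, cap product with its fundamental class, followed by $c_*$, gives isomorphisms
$$H^n(\mathcal N_S;\Pi)\cong H_0(\mathcal N_S;\Pi)\cong H_0(BH;\Pi).$$
The second map is an isomorphism because both groups are the $H$-coinvariants of $\Pi$. The image of $c^*o$ is the cap product of $o$ with $c_*[\mathcal N_S]$. This is zero, since $H_n(C_p;\mathbb Z)=0$ for positive even $n$.

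If $\mathcal N_S$ is not orientable, duality identifies $H^n(\mathcal N_S;\Pi)$ with the coinvariants of $\Pi$ twisted by the orientation character. The $p$-th power of an orientation-reversing loop still reverses orientation, and it acts trivially on $\Pi$. These coinvariants are therefore killed by 2. The class $o$ is killed by $|H|=p$, so again $c^*o=0$.

Stage $p$ is thus solvable, and (3) gives $\kappa(g)\le k_0$. Together with Step 1, this proves part 1.

**Step 3: groups of even order.** Step 1 and Lemma 2 give $n\le\kappa(n,G)\le n+1$. Let $c:\mathcal M_2\to BG$ classify $P$. For a pair $S$, naturality of transfer gives
$$\langle w_S^n,[\mathcal N_S]\rangle=\big\langle\operatorname{cor}_{G_S}^G(w_S^n),\ c_*[\mathcal M_2]\big\rangle,\tag{7}$$
with coefficients in $\mathbb F_2$. The manifold $\mathcal N_S$ is closed and connected, so the left side vanishes exactly when $w_S^n=0$ on $\mathcal N_S$. If all the corestrictions vanish, Lemma 2 gives $\kappa(g)\le n$ for every $g$.

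Otherwise, choose a class in $H_n(BG;\mathbb F_2)$ on which one of the corestrictions is nonzero. By (F6), it is represented by a map from a closed smooth $n$-manifold. Join the components by connected sums. Then add summands $S^1\times S^{n-1}$, mapped through their circle factors to generators of $G$. These operations preserve the homology class and make the map surjective on fundamental groups. The resulting covering has monodromy group $G$, and it has width $n+1$ by (7) and Lemma 2. ∎

### B.8 Proof of Corollaries 2, 3 and 4

*Corollary 2.* The quotient map of a free action on a connected manifold has the acting group, in its regular representation, as monodromy group. Conversely, every covering with this monodromy is such a quotient. Apply Theorem 3(1). The bound equals 3 when $p\ge n-1$.

*Corollary 3.* Since $S^n$ is simply connected, $g$ is the quotient by a free action of a group of order $d$. By Corollary 1, an integer $k\ge2$ suffices exactly when $k\ge2+(n-1)/(p-1)$. This excludes $k=2$, and hence all smaller $k$.

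*Corollary 4.* The covering by $S^3$ has $2|G|$ sheets, so Corollary 3 gives width 4.

For the covering by $\mathrm{SO}(3)$, a width of at most 2 would lift the nontrivial monodromy to a braid group. This is impossible by (F1), since $\pi_1(\mathrm{SO}(3)/G)$ is finite.

For the upper bound, apply Lemma 2 with $P=\mathrm{SO}(3)$. The monodromy action is regular, so the stabilizer of a pair $S$ has order 1 or 2. In the first case $w_S=0$. In the second case $\mathcal N_S=\mathrm{SO}(3)/C_2$. Its fundamental group is $\mathbb Z/4$, because a half-turn lifts to a quaternion of order 4. The class $w_S$ then lifts to $\mathbb Z/4$ coefficients, so its Bockstein $w_S^2$ is zero. Hence $w_S^3=0$ for all $S$, and the width is 3. ∎
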